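# A Sharp Bound on the Age of Updates under Open-Loop Vacations: Poisson Updates of NBUE Size in a FCFS Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we consider a relay that serves Poisson status updates in First-Come-First-Served (FCFS) order and can devote only a fraction $\theta$ of its capacity to them. We ask which vacation schedule gives the lowest average age, among all stationary schedules that are independent of the updates. Suppose that the packet size is New Better than Used in Expectation (NBUE), with mean $m$ and coefficient of variation $c$. We prove that, at every stable load, no such schedule improves on service at the constant rate $\theta$ by more than $(1-\theta)^2m(1-c^2)/(2\theta)$, and we find all cases of equality. For fixed-length packets that are retransmitted after independent errors, the unique optimal schedule is periodic, with service windows exactly one transmission long. It is strictly better than infinitely fine fragmentation. For exponential sizes, the constant rate is the unique optimum. An example shows that the bound can fail without the Poisson assumption.

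## I. INTRODUCTION

The Age of Information (AoI) measures how old the freshest update held by a monitor is [1]. In a sensor network, the node that sends these updates often has other duties, such as relaying foreign packets or sleeping. Its own stream then sees a server that goes on vacations, and the designer must decide when to take them.

In [2], Maatouk, Assaad and Ephremides studied such a relay with Poisson updates, exponential packet sizes and exponential vacation timers. They fixed the fraction of time owed to the relayed stream and observed numerically that short, frequent vacations give a lower age than long, rare ones. Pushed to its limit, this advice leads to a server that works at a constant reduced rate. However, the comparison covers only one family of schedules and one size distribution. We therefore ask: *among all schedules that give the relayed stream its share without looking at the queue, which one is best, and can it beat infinitely fine fragmentation?*

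Several works address the age under interrupted service. Interruptions by priority traffic were analyzed in [3], and a bufferless on-off server in [4]. In [5], deterministic vacations were found to improve the age of a discrete-time queue for a given mean vacation length. In [6], generation rates and memoryless random link schedules were optimized for FCFS sources. Closest to our question is [7], where time division was found to give a lower average age than frequency division, for sources that hold a fresh packet at each turn. That work compares two schemes and involves no queue.

More is known for packet delay. The advantage of time division over frequency division is classical [8], and Theorem 2(a) below is an age version of it. Lower bounds over slot assignments were given in [9], and regular open-loop vacation sequences were shown to be optimal in [10] by multimodularity. In both, service is allotted in given discrete units. Ross conjectured [11], and Rolski proved [12], that a fluctuating arrival intensity cannot reduce the mean waiting time. On the service side, a more variable rate can give a smaller delay [13].

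In the present work, we optimize the FCFS age over all stationary open-loop schedules. Windows may have any lengths and any dependence, packets may be split anywhere, and fractional rates are allowed. For Poisson updates of NBUE size, we obtain a lower bound that is attained for every value of the mean and the variance that an NBUE law can have. To our knowledge, neither the bound nor the resulting optimality statements were known.

The main difficulty is that the age weights each packet's delay by the preceding inter-generation time, and these weights are correlated with the queue. We overcome it with an inequality for the M/G/1 busy period (Lemma 2), which holds for general service distributions and may be of independent use.

Section II sets up the model. Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

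Updates are generated at the points $\dots<t_0\le 0<t_1<\dots$ of a Poisson process of rate $\lambda$. Their sizes $G_j>0$ are i.i.d. copies of $G$, independent of the generation times and measured in units of transmission time at full rate. We assume that $\mathbb E G^2<\infty$, and write $m=\mathbb EG$ and $c^2=\mathrm{Var}(G)/m^2$. The buffer is infinite, service is FCFS, and an interrupted transmission is resumed where it stopped.

**Definition 1.** *A schedule of share $\theta\in(0,1)$ is a stationary, jointly measurable process $r(t)\in[0,1]$ with $\mathbb E r(0)=\theta$, independent of the generation times and the sizes.*

Here $r(t)$ is the rate offered to the updates, and the rest of the capacity goes to the relayed stream. Three examples will be used:

- The *fluid* schedule is $r\equiv\theta$.
- The *periodic* schedule $r_d$ equals 1 on windows of length $d$ and 0 elsewhere. It has period $P=d/\theta$ and a uniform phase.
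- The *timer* schedule of [2] alternates exponential windows of mean $1/s$ and exponential vacations of mean $1/w$, so that $\theta=w/(s+w)$.

Throughout, the load satisfies $\rho=\lambda m/\theta<1$. Let

$$\Lambda(t,u)=\int_t^u r(y)\,dy,\qquad \tau_t(x)=\inf\{u\ge0:\Lambda(t,t+u)\ge x\},\qquad \tau=\tau_0 .$$

In the stationary regime constructed by Loynes [14], packet $j$ is delivered at time

$$D_j=\sup_{i\le j}\big[t_i+\tau_{t_i}(G_i+\dots+G_j)\big].\tag{1}$$

The instantaneous age is $\Delta(t)=t-\sup\{t_j:D_j\le t\}$, and the average age is $\Delta_r=\mathbb E\Delta(0)\in(0,\infty]$. For $t>0$, we have $\Delta(t)\ge t$ exactly when $D_1>t$. Stationarity then gives the known identity (see, e.g., [15])

$$\Delta_r=\mathbb E D_1.\tag{2}$$

The fluid system is an M/G/1 queue with service time $G/\theta$. Its average age is [16]

$$\Delta_F=\frac m\theta+\frac{\lambda\,\mathbb EG^2}{2\theta^2(1-\rho)}+\frac{1-\rho}{\lambda\,\mathbb E e^{-\lambda G/\theta}}.\tag{3}$$

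Let $G_e$ have density $\mathbb P(G>x)/m$. The size is *NBUE* if $\mathbb E[G-x\mid G>x]\le m$ whenever $\mathbb P(G>x)>0$, or equivalently if $G_e\le_{\rm st}G$. Deterministic, exponential, geometric and Erlang sizes are NBUE, as is every size with an increasing failure rate. Finally, we set

$$\kappa=\frac{(1-\theta)^2}{\theta},\qquad \eta=m-\mathbb EG_e=\frac{m(1-c^2)}2 .$$

## III. AGE MINIMIZATION

We compare each schedule with the fluid system fed by the same packets. In the fluid system, let $I$ be the first packet of the busy period that contains packet 1, and let

$$X=G_I+\dots+G_1,\qquad Y=X-G_1 .$$

Then $G_1$ is independent of $Y$, and packet 1 is delivered by the fluid system at time $t_I+X/\theta$. Appendix B shows that $\mathbb EX<\infty$.

Now keep only the term $i=I$ in (1). This is the tangent form of the Jensen argument familiar from work on Ross's conjecture [12]. Since $r$ is stationary and independent of $(t_I,X)$, we obtain from (2)

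$$\Delta_r\ge\Delta_F+\mathbb E\varphi(X),\qquad\text{where }\varphi(x)=\mathbb E\tau(x)-\frac x\theta .\tag{4}$$

The function $\varphi$ can be negative, which is why vacations can beat the fluid schedule. Our first lemma limits its behavior.

**Lemma 1.** *For any schedule, $\varphi$ is either finite everywhere or infinite everywhere on $(0,\infty)$. Suppose that it is finite, and let $v=1-r$ and $\Gamma(x)=\int_0^x\varphi$.*

*(a) The function $\psi(x)=\varphi(x)+\kappa x$ is nonnegative and nondecreasing, because*

$$\psi(x)=\mathbb E\int_0^\infty v(0)v(t)\,\mathbb 1\{\Lambda(0,t)<x\}\,dt .\tag{5}$$

*(b) With $\xi(x)=\tau(x)-x/\theta$, we have, for all $x,y\ge0$,*

$$\Gamma(|x-y|)=\tfrac12\,\mathbb E\big[r(0)\,(\xi(x)-\xi(y))^2\big].\tag{6}$$

*(c) We have $\Gamma(x)=O(1+x^2)$, and there is a nonnegative measure $\sigma$ such that*

$$\Gamma(x)=\int_{[0,\infty)}\frac{1-\cos\omega x}{\omega^2}\,\sigma(d\omega),\tag{7}$$

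*where the integrand is read as $x^2/2$ at $\omega=0$.*

*Proof:* See Appendix A. ∎

The second lemma concerns only the M/G/1 queue. It does not require the NBUE property.

**Lemma 2.** *For every $\rho<1$ and every real $\omega$,*

$$\mathbb E\cos\omega Y-\mathbb E\cos\omega X\ \ge\ (1-\rho)\,\mathbb E\big[e^{-\lambda G/\theta}(1-\cos\omega G)\big].\tag{8}$$

*Proof:* See Appendix B. ∎

Together, the two lemmas give the main result.

**Theorem 1.** *For Poisson updates of NBUE size and any load $\rho<1$, every schedule of share $\theta$ satisfies*

$$\Delta_r\ \ge\ \Delta_F-\frac{(1-\theta)^2}{2\theta}\,m\,(1-c^2).\tag{9}$$

*Proof:* See Appendix C. ∎

The subtracted term equals $\kappa\eta$ and does not depend on the load. The NBUE assumption cannot simply be dropped, since the fluid schedule itself violates (9) when $c>1$.

**Theorem 2.** *(a) If $G$ takes values in $\{d,2d,\dots\}$, then $\Delta_{r_d}=\Delta_F-\kappa d/2$.*

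*(b) Under the assumptions of Theorem 1, equality holds in (9) in exactly two cases:*

1. *$G$ is exponential and $r$ is the fluid schedule.*
2. *For some $d>0$, $G/d$ is geometric on $\{1,2,\dots\}$ and $r$ is $r_d$. This includes $G\equiv d$.*

*Here we identify schedules whose cumulative processes $\Lambda(0,\cdot)$ have the same law.*

*Proof:* See Appendix D. ∎

### A. Application 1: Fixed-length packets with retransmissions

Suppose that one transmission takes time $d$ at full rate, succeeds independently with probability $p\in(0,1]$, and is repeated until it succeeds. Then $G/d$ is geometric, with $m=d/p$ and $c^2=1-p$. Substituting in (3) and applying Theorems 1 and 2 gives the following.

**Corollary 1.** *For Poisson updates of this kind and any $\rho<1$, the unique optimal schedule of share $\theta$ is $r_d$, and*

$$\min_r\Delta_r=\frac{m}{\theta}\left[1+\frac{\rho(2-p)}{2(1-\rho)}+\frac{(1-\rho)(e^{\rho p}-1+p)}{\rho p}-\frac{p(1-\theta)^2}{2}\right].\tag{10}$$

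Vacations therefore have a best length, namely $d(1-\theta)/\theta$, which depends on neither $\lambda$ nor $p$. Shortening or lengthening them strictly increases the age. The optimal generation rate is the same as in the fluid system.

The corollary also covers a relay that carries $n$ such age-sensitive streams in separate queues, each with share $1/n$ and the same $d$. Round robin with turns of length $d$ offers $r_d$ to every stream. It thus minimizes all $n$ ages at once among open-loop divisions with these shares, even if the streams have different stable loads and error rates.

### B. Application 2: Exponential packet sizes

We now return to the sizes considered in [2].

**Corollary 2.** *For Poisson updates with exponential sizes of mean $1/\mu$ and any $\rho<1$, every schedule of share $\theta$ other than the fluid one satisfies*

$$\Delta_r>\Delta_F=\frac1{\mu\theta}\Big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\Big).$$

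*This value is the infimum over on-off schedules, because $\Delta_{r_d}\le\Delta_F+d(1-\theta)/\theta$. Moreover, for any size distribution with $\mathbb EG^2<\infty$, the timer schedule satisfies $\Delta_r\ge\Delta_F+(1-\theta)/w$.*

*Proof:* See Appendix E. ∎

For exponential sizes, the limit suggested by [2] is thus optimal among all schedules. By Theorem 2(b), no other NBUE law has the fluid schedule attain (9).

### C. Other generation processes

The average peak age is $1/\lambda$ plus the mean sojourn time. For this metric, the Poisson assumption is not needed.

**Proposition 1.** *Let the generation process be stationary and ergodic with rate $\lambda$, and let the sizes be i.i.d., NBUE and independent of it, with $\rho<1$. Define $X$ for a typical packet, and assume that $\mathbb EX^2<\infty$. Then no schedule of share $\theta$ lowers the average peak age by more than $\kappa\eta$ below its fluid value. Equality holds in the two cases of Theorem 2(b).*

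The average age behaves differently, so Theorem 1 has no such extension.

**Proposition 2.** *There is a stationary ergodic generation process for which, with $G\equiv d=0.9$ and $\theta=0.9$, the schedule $r_{10d}$ lowers the average age by $4\kappa\eta$ below its fluid value. In particular, (9) fails and $r_d$ is not optimal.*

*Proof of Propositions 1 and 2:* See Appendix E. ∎

## IV. NUMERICAL RESULTS

Table I evaluates (3) and (10) at load $\rho=0.6$. Ages are in units of $m/\theta$.

TABLE I: Fluid age and minimum age

| Packet size | Fluid | Minimum, $\theta=0.5$ | Minimum, $\theta=0.1$ |
|---|---|---|---|
| $p=1$ | 2.965 | 2.840 | 2.560 |
| $p=0.8$ | 3.080 | 2.980 | 2.756 |
| $p=0.5$ | 3.258 | 3.196 | 3.056 |
| Exponential | 3.567 | 3.567 | 3.567 |

The gain is largest when the link is reliable and the relay is mostly occupied by other traffic. With $p=1$, it is about 4% for $\theta=0.5$ and about 14% for $\theta=0.1$. By Corollary 2, every choice of exponential timers gives an age above the fluid column.

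## V. CONCLUSION

We have bounded the average age of Poisson updates of NBUE size in a FCFS relay over all stationary open-loop schedules, and found when the bound is attained. The best service window is one transmission long for fixed-length packets with independent errors, and it shrinks to zero for exponential sizes. For other NBUE laws we do not identify the optimal schedule, although (9) places the minimum age within $\kappa\eta$ of $\Delta_F$. Sizes outside the NBUE class also remain open.

## APPENDIX A
### PROOF OF LEMMA 1

We have $\tau(x)=\int_0^\infty\mathbb 1\{\Lambda(0,t)<x\}\,dt$. By stationarity,

$$\mathbb P(\Lambda(0,2t)<2x)\le2\,\mathbb P(\Lambda(0,t)<x),$$

so $\mathbb E\tau(x)$ is finite for all $x>0$ or for none. Assume that it is finite. Then $\Lambda(0,\infty)=\infty$ a.s. Since $\Lambda(-t,0)$ has the law of $\Lambda(0,t)$, we also have $\Lambda(-\infty,0)=\infty$ a.s.

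*(a)* Pathwise, $\int_0^\infty r(t)\mathbb 1\{\Lambda(0,t)<x\}\,dt=x$. Shifting time by $t$ inside the expectation gives

$$\mathbb E[r(0)\tau(x)]=\mathbb E\int_0^\infty r(-t)\,\mathbb 1\{\Lambda(-t,0)<x\}\,dt=x.\tag{11}$$

Expanding $v(0)v(t)=1-r(t)-r(0)+r(0)r(t)$, we find that the right side of (5) equals $\mathbb E\tau(x)-2x+\theta x$. This is $\varphi(x)+\kappa x$.

*(b)* We use $\tau(x)^2/2=\int_0^\infty t\,\mathbb 1\{\Lambda(0,t)<x\}\,dt$, the same shift, and $t=\int_0^tdu$:

$$\begin{aligned}\tfrac12\mathbb E[r(0)\tau(x)^2]&=\mathbb E\int_0^\infty t\,r(-t)\,\mathbb 1\{\Lambda(-t,0)<x\}\,dt\\&=\int_0^\infty\mathbb E\,(x-\Lambda(-u,0))^+du=\int_0^x\mathbb E\tau(y)\,dy .\end{aligned}$$

Together with (11), this gives

$$\tfrac12\mathbb E[r(0)\xi(x)^2]=\int_0^x\mathbb E\tau(y)\,dy-\frac{x^2}{2\theta}=\Gamma(x).$$

It remains to show that the increments of $\tau$ are stationary under the measure $r(0)\,d\mathbb P$. This is the usual time-change property of Palm measures. Let $f$ be bounded and measurable, and let $x>0$ and $y\ge0$. Averaging over shifts $t\in[0,T]$ and substituting $u=\Lambda(0,t)$, we get

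$$\mathbb E\big[r(0)f(\tau(y+x)-\tau(y))\big]=\frac1T\,\mathbb E\int_0^{\Lambda(0,T)}f\big(\tau(u+y+x)-\tau(u+y)\big)\,du .$$

The right side differs from its value at $y=0$ by at most $2y\sup|f|/T$. Letting $T\to\infty$ shows that the left side does not depend on $y$, and (6) follows.

*(c)* By (6), $\Gamma(|x-y|)^{1/2}$ is a continuous translation-invariant pseudometric on $\mathbb R$. In particular, $\sqrt\Gamma$ is subadditive, which gives the growth bound. Every finite subset of $\mathbb R$ can be translated into $[0,\infty)$, so by (6) it embeds isometrically in a Hilbert space. The theorem of von Neumann and Schoenberg [17] states that the continuous functions $\Gamma$ with this property are exactly those of the form (7). ∎

## APPENDIX B
### PROOF OF LEMMA 2

*1) The law of $Y$:* Consider a typical busy period of the fluid system, with its packets numbered $1,\dots,N$. We use the following notation:

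- $C_n$ is the total size of the first $n$ packets, with $C_0=0$.
- $A_n$ is the inter-generation time that precedes packet $n$.
- $L_n$ is the number of packets left behind by packet $n$, with $L_0=1$.

Thus $L_n\ge1$ for $n<N$, and $L_N=0$. Busy periods start at rate $\lambda(1-\rho)$. Packet $n$ is the first one generated after the origin for a set of origins of length $A_n$. The cycle formula therefore gives, for bounded or nonnegative $f$,

$$\mathbb Ef(Y)=\lambda(1-\rho)\,\mathbb E\sum_{n=1}^NA_nf(C_{n-1}).$$

Condition on the generation times and sizes up to packet $n$, on the event $N\ge n$, and let $T_n$ be the sojourn time of that packet. The next packet joins the same busy period if and only if $A_{n+1}<T_n$. Conditionally,

$$\lambda\,\mathbb E[A_{n+1};A_{n+1}<T_n]=1-e^{-\lambda T_n}-\lambda T_ne^{-\lambda T_n}=\mathbb P(L_n\ge2).$$

Hence

$$\mathbb Ef(Y)=(1-\rho)\Big[\lambda\,\mathbb EA_1\,f(0)+\mathbb E\sum_{n=0}^{N-1}f(C_n)\,\mathbb 1\{L_n\ge2\}\Big].\tag{12}$$

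In particular, $\mathbb EY^k\le\mathbb E[NC_N^k]$ for $k\ge1$. The variables $N$ and $C_N$ have a finite moment of a given integer order whenever $G$ does. Therefore $\mathbb EX<\infty$. NBUE laws have moments of all orders [18], so in that case $\mathbb EX^2<\infty$ as well.

*2) Transforms:* Fix $\omega$, and set $H=\lambda G/\theta$ and $Z=e^{i\omega G}$. Define

$$g=\mathbb EZ,\qquad g_0=\mathbb E[Ze^{-H}],\qquad q_0=\mathbb Ee^{-H},\qquad b=\mathbb Ee^{i\omega C_N},$$

$$h(z)=\sum_{k\ge1}\mathbb E\Big[Ze^{-H}\frac{H^k}{k!}\Big]z^{k-1}=\mathbb E\Big[Ze^{-H}\int_0^He^{tz}dt\Big],\qquad |z|\le1 .$$

Let $\bar h$ be $h$ with $Z$ replaced by 1. Then $g=g_0+h(1)$ and $\bar h(1)=1-q_0$. With $\alpha=\mathrm{Re}\,b$, the integral form of $h$ gives

$$|h(b)|\le\bar h(\alpha)\le1-q_0.\tag{13}$$

Next, let

$$R=\mathbb E\sum_{n=0}^{N-1}e^{i\omega C_n},\qquad V=\mathbb E\sum_{n=0}^{N-1}e^{i\omega C_n}\mathbb 1\{L_n=1\}.$$

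Both sums converge absolutely, since $\mathbb EN=1/(1-\rho)$. The event $N>n$ is independent of the size of packet $n+1$, so telescoping gives $(1-g)R=1-b$.

If $k\ge1$ packets arrive during the first service, then the chain $L_n$ is next at level 1 after $k-1$ independent copies of the busy period. This yields $b=g_0+b\,h(b)$ and $V=1+h(b)V$, that is,

$$V=\frac1{1-h(b)},\qquad b=g_0V.$$

By (12), $\mathbb Ee^{i\omega Y}=(1-\rho)(\lambda\mathbb EA_1+R-V)$. At $\omega=0$ we have $R=1/(1-\rho)$ and $V=1/q_0$, so $\lambda\mathbb EA_1=1/q_0$. Since $G_1$ is independent of $Y$, we conclude that

$$\mathbb Ee^{i\omega Y}-\mathbb Ee^{i\omega X}=(1-\rho)F,\qquad F=1-b+(1-g)\Big(\frac1{q_0}-V\Big).\tag{14}$$

*3) The real part of $F$:* Put $\zeta=q_0V$. Using $q_0b=g_0\zeta$, $g=g_0+h(1)$ and $(1-h(b))\zeta=q_0$, we obtain

$$\begin{aligned}q_0F&=q_0-g_0+(1-h(1))(1-\zeta)\\&=(q_0-g_0)+\big(1-q_0-h(b)\big)-\big(h(1)-h(b)\big)(1-\zeta).\end{aligned}\tag{15}$$

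Let $\delta=\bar h(1)-\bar h(\alpha)\ge0$. By (13), the second term in (15) has real part at least $\delta$. We claim that the third term has modulus at most $\delta$.

If $\alpha=1$, then $b=1$ and the claim is trivial. Suppose that $\alpha<1$. Integrating the derivative of $z\mapsto e^{tz}$ along the segment from $b$ to 1 gives

$$|e^t-e^{tb}|\le|1-b|\,\frac{e^t-e^{t\alpha}}{1-\alpha},\qquad t\ge0 .$$

Consequently,

$$|h(1)-h(b)|\le\frac{|1-b|}{1-\alpha}\,\delta.\tag{16}$$

By (13), $\mathrm{Re}(1/\zeta)=(1-\mathrm{Re}\,h(b))/q_0\ge1$, which is equivalent to $|1-\zeta|^2\le1-|\zeta|^2$. Also $|b|\le|\zeta|$, because $|g_0|\le q_0$. Therefore

$$|1-b|\,|1-\zeta|\le\frac{|1-b|^2+|1-\zeta|^2}2\le\frac{|1-b|^2+1-|b|^2}2=1-\alpha.\tag{17}$$

Inequalities (16) and (17) prove the claim. Hence

$$q_0\,\mathrm{Re}\,F\ge\mathrm{Re}(q_0-g_0)=\mathbb E[e^{-H}(1-\cos\omega G)].$$

Since $q_0\le1$, taking real parts in (14) gives (8). ∎

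## APPENDIX C
### PROOF OF THEOREM 1

If $\varphi$ is infinite, then $\Delta_r=\infty$ by (4). We may thus assume that it is finite.

Let $G_e$ be independent of $Y$. By Lemma 1(a) and $G_e\le_{\rm st}G$,

$$\mathbb E\psi(X)\ge\mathbb E\psi(Y+G_e)=\frac1m\,\mathbb E\int_Y^X\psi(x)\,dx=\frac{\mathbb E\Gamma(X)-\mathbb E\Gamma(Y)}m+\kappa\,(\mathbb EY+\mathbb EG_e).$$

The terms on the right are finite, because $\mathbb EX^2<\infty$ and $\Gamma(x)=O(1+x^2)$. Subtracting $\kappa\,\mathbb EX=\kappa(\mathbb EY+m)$ yields

$$\mathbb E\varphi(X)\ge\frac{\mathbb E\Gamma(X)-\mathbb E\Gamma(Y)}m-\kappa\eta.\tag{18}$$

Lemma 2 can be written as

$$\mathbb E(1-\cos\omega X)\ge\mathbb E(1-\cos\omega Y)+(1-\rho)\,\mathbb E[e^{-\lambda G/\theta}(1-\cos\omega G)].$$

We divide by $\omega^2$. The resulting inequality extends to $\omega=0$ by dominated convergence. Integrating it against $\sigma$ and using (7) gives

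$$\mathbb E\Gamma(X)\ge\mathbb E\Gamma(Y)+(1-\rho)\,\mathbb E[e^{-\lambda G/\theta}\Gamma(G)].$$

Combining this with (4) and (18), we arrive at

$$\Delta_r\ge\Delta_F-\kappa\eta+\frac{1-\rho}m\,\mathbb E\big[e^{-\lambda G/\theta}\,\Gamma(G)\big].\tag{19}$$

The last term is nonnegative by (6), which proves (9). ∎

## APPENDIX D
### PROOF OF THEOREM 2

*(a)* Take the windows of $r_d$ to be open on the left and closed on the right. Let $\ell(t)$ be the latest instant not exceeding $t$ that lies in a window. For each integer $k\ge1$,

$$t+\tau_t(kd)=\ell(t+kP).$$

Indeed, if $t$ lies in a window, the work ends exactly $k$ periods later. Otherwise, it ends with the $k$-th window after $t$.

Let $D_j^F$ be the fluid delivery time. The function $\ell$ is nondecreasing, and the supremum in (1) is attained in the fluid system. Hence $D_j=\ell(D_j^F)$. The phase is uniform and independent of $D_j^F$, so

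$$\mathbb E[D_j^F-D_j]=\frac{(P-d)^2}{2P}=\frac{\kappa d}2 .$$

The statement follows from (2). Note that this argument does not use the Poisson assumption.

*(b)* In the first case $\eta=0$, and in the second $\eta=d/2$. Equality therefore holds in both.

Conversely, suppose that equality holds in (9). By (19), $\Gamma(G)=0$ a.s. The set $\mathcal Z=\{x\in\mathbb R:\Gamma(|x|)=0\}$ is a closed subgroup of $\mathbb R$, by the pseudometric property in Appendix A. It contains $G$ a.s., so it is either $\mathbb R$ or $d\mathbb Z$ for some $d>0$.

*1) The case $\mathcal Z=\mathbb R$:* By (6), stationarity and Fubini's theorem, the following holds almost surely. For $r(t)dt$-almost every $t$, we have $\tau_t(x)=x/\theta$ for all rational $x>0$, and thus $r=\theta$ a.e. on $(t,\infty)$. Such times $t$ are unbounded below, because $\Lambda(-\infty,0)=\infty$. So $r$ is the fluid schedule, and equality in (9) forces $\eta=0$. Then $G_e\le_{\rm st}G$ with equal means, so $G_e$ and $G$ have the same law. This means that $G$ is exponential.

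*2) The case $\mathcal Z=d\mathbb Z$:* Now $G$ and $X$ take values in $\{d,2d,\dots\}$, and $\Gamma$ has period $d$. The function $\varphi$ equals $\Gamma'$ a.e. and is left-continuous, so it also has period $d$. Thus $\mathbb E\varphi(X)=\varphi(d)$.

Since $\psi$ is nondecreasing and $\Gamma(d)=0$, we have $\psi(d)\ge d^{-1}\int_0^d\psi=\kappa d/2$. In other words, $\varphi(d)\ge-\kappa d/2$, with equality only if $\psi$ is constant on $(0,d]$.

Next, $d\lceil G_e/d\rceil\le_{\rm st}G$, and the left side has mean $\mathbb EG_e+d/2$. Hence $\eta\ge d/2$. Equality requires the two laws to coincide, that is, $\mathbb P(G=kd)=(d/m)\,\mathbb P(G\ge kd)$ for all $k\ge1$. This characterizes the geometric law.

By (4),

$$-\kappa\eta=\Delta_r-\Delta_F\ge\varphi(d)\ge-\kappa d/2\ge-\kappa\eta .$$

All these inequalities are therefore equalities. So $G/d$ is geometric and $\psi(d)=\psi(0+)$. By (5) and stationarity, almost surely

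$$\iint_{t<u}v(t)v(u)\,\mathbb 1\{0<\Lambda(t,u)<d\}\,dt\,du=0 .$$

Let $\nu$ be the image of the measure $v(t)\,dt$ under the map $t\mapsto\Lambda(0,t)$, $t\in\mathbb R$. The last display shows that distinct points of the support of $\nu$ are at least $d$ apart. We have $r=1$ a.e. at times mapped outside this support. The times mapped to a point of the support form an interval on which $r=0$ a.e. Thus $r$ is an on-off schedule, and the atoms of $\nu$ are its vacation lengths.

Finally, $\Gamma(d)=0$ gives $\tau_t(d)=P$ for $r(t)dt$-almost every $t$. Equivalently, $\nu((x,x+d))=P-d>0$ for almost every $x\in\mathbb R$. The atoms are therefore exactly $d$ apart, and each has mass $P-d$. Stationarity makes the phase uniform, so $r$ is $r_d$. ∎

## APPENDIX E
### PROOFS OF COROLLARY 2 AND PROPOSITIONS 1 AND 2

*1) Corollary 2:* The strict inequality follows from Theorems 1 and 2(b) with $c=1$.

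Under $r_d$, we have $\Lambda(t,u)\ge\theta(u-t)-(1-\theta)d$ for $u\ge t$. Hence $\tau_t(x)\le x/\theta+d(1-\theta)/\theta$, and (1) and (2) give the upper bound.

Under the timer schedule, the server is initially on vacation with probability $1-\theta$. On average, $sx$ further vacations start while $x$ units of work are done. Therefore

$$\mathbb E\tau(x)=x+\frac{sx}w+\frac{1-\theta}w=\frac x\theta+\frac{1-\theta}w ,$$

and (4) gives the last claim. ∎

*2) Proposition 1:* We work under the Palm law of the generation process, under which $r$ is still stationary and independent of the packets. The derivation of (4) applies to the mean sojourn time, and (18) is unchanged.

Let $X_j$ and $Y_j$ be the variables $X$ and $Y$ of packet $j$. They form a stationary sequence, and $Y_{j+1}$ is either 0 or $X_j$. Since $\Gamma\ge0$ and $\Gamma(0)=0$, it follows that $\mathbb E\Gamma(Y)\le\mathbb E\Gamma(X)$. The bound now follows from (18). Equality is immediate in the exponential case, and follows from $D_j=\ell(D_j^F)$ in the geometric case. ∎

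*3) Proposition 2:* Let the generation process have period 12 and a uniform phase. In each period, nine packets are generated at time 0 and one at time 8. Relations (2) and (4) remain valid.

In the fluid system, each packet takes one unit of time, so the ten packets form one busy period. The first packet after the origin is the head of the batch with probability $1/3$, and the single packet with probability $2/3$. Accordingly, $X=0.9$ or $X=9$.

The schedule $r_{10d}$ has windows of length 9 and vacations of length 1. It delivers all ten packets by time 10. It cannot finish the batch, whose size is 8.1, by time 8. Its busy periods therefore contain the same packets as the fluid ones, and (4) holds with equality.

For $0<x\le9$, we have $\mathbb E\tau(x)=x+1/20+x/10$, and so $\varphi(x)=1/20-x/90$. Thus

$$\Delta_r-\Delta_F=\tfrac13(0.04)+\tfrac23(-0.05)=-0.02 .$$

On the other hand, $\kappa\eta=\kappa d/2=0.005$, which is the gain achieved by $r_d$. ∎
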